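# What HORST Converges To: Adam Composed with a Mirror Step Is Provably Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

HORST follows each Adam step with an exponential step driven by the same update, in order to replace Adam's $L_\infty$ bias by an $L_1$ bias. Its existing analysis covers memoryless flows and does not include Adam. We determine the implicit bias of the algorithm itself, in discrete time, with momentum, bias correction and mini-batches. We take a small constant learning rate, $\beta_2$ close to one and no weight decay.

On linearly separable data, from almost every initialization and for every batch order, HORST converges in direction to a weighted $L_1$ max-margin classifier. The weights are limits of Adam's rescaled second moments, and they can be controlled. For almost every dataset of $K\ge2$ points, the limit has fewer than $K(K+1)/2$ nonzero entries in any dimension. For binary features and randomly reshuffled batches of size $b$, it attains the optimal $L_1$ margin up to a factor $\sqrt{2b}$, and this order is sharp. Consequently HORST learns sparse halfspaces from a number of samples logarithmic in the dimension, and its solution survives magnitude pruning. Under a finite-time margin condition, sparsity extends to the first layer of smooth homogeneous networks of any depth.

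## 1 Introduction

Sparse training needs an optimizer that concentrates weight on few parameters. Transformers are trained with Adam, whose known bias is towards weights of equal magnitude [20]. Jacobs, Jain and Burkholz [9] proposed HORST to reconcile the two. It passes Adam's update through an entropy mirror map, and it gives large gains on sparse vision and language models.

Their explanation concerns a different dynamics. It replaces Adam by a steepest descent flow in the $L_p$ norm with $p<\infty$, and it leaves open the limit $p\to\infty$ that stands in for Adam. That limit would not explain the algorithm either. Sign descent discards gradient magnitudes, so a mirror map applied afterwards may have nothing to select with (Example 3.3). We therefore ask directly whether Adam composed with a mirror step finds sparse solutions, and whether they generalize.

Both answers depend on Adam's memory. The second moment cannot decay faster than $\beta_2^t$, and this holds the unnormalized margin to linear growth. An additive method needs updates of constant size to sustain such growth. A multiplicative method needs updates of size $1/t$, and these are square summable. Late gradients then stop contributing to the second moment, the preconditioner freezes, and HORST becomes exponentiated subgradient ascent on the margin.

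This yields a weighted $L_1$ bias. Alone, such a statement says little, because suitable weights make even an $L_\infty$ max-margin classifier optimal. The second half of the paper determines enough about the weights to obtain sparsity and generalization.

**Contributions:**

- We prove that discrete HORST converges in direction to a weighted $L_1$ max-margin classifier, with no assumption on the trajectory (Theorem 4.1).
- We characterize its limit directions on smooth homogeneous networks (Theorem 4.2).
- We prove a sparsity bound that does not depend on the dimension (Corollary 4.3).
- We show that on binary features the worst-case loss in $L_1$ margin at batch size $b$ is a factor $\Theta(\sqrt b)$ (Theorem 5.1). This gives guarantees for sparse learning and magnitude pruning (Corollary 5.2).

## 2 Related work

**Implicit bias of Adam.** With a decaying learning rate and no stability constant, full-batch Adam has an $L_\infty$ bias on linear [20] and smooth homogeneous models [7]. Baek, Song and Yun [2] show that per-sample Adam has an $L_2$ bias on scaled Rademacher data, where the second moment is the same in every coordinate. Theorem 5.1(i) uses their observation.

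The closest work is by Gronich and Vardi [8]. They study continuous-time, full-batch Adam, assuming that the loss vanishes and the normalized margin stays bounded below. At a constant learning rate and homogeneity degree above two, they prove that the rescaled second moment converges, which gives a trajectory-dependent weighted $L_2$ bias. They also find that $\beta_2$ sets the loss decay rate. Related freezing effects appear in [3, 17].

In their analysis, Adam's second moment does not freeze on linear models. We show that the mirror step causes freezing at every degree. In the linear case we also prove the trajectory assumptions, for the discrete mini-batch algorithm, and we bound the resulting weights.

**Mirror descent and multiplicative updates.** Max-margin characterizations of mirror flow are known for linear models [16] and homogeneous networks [10]. Steepest mirror flows were introduced in [11]. None of these has an adaptive second moment. Madam [5] and M+Adam [13] are other optimizers that combine multiplicative steps with Adam-type normalization.

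Our proofs borrow several tools: the relative entropy potential [4, 12], the square-root reparameterization of multiplicative updates [1], the view of normalized iterates as a subgradient method on the margin [19], and the Moreau envelope [6].

**Sparse learning.** Winnow and exponentiated gradient have guarantees that are logarithmic in the dimension [12, 15]. Adam can aid sparse recovery in diagonal networks trained with label noise [14]. We know of no earlier sample complexity bound for Adam composed with a mirror map.

## 3 The composed optimizer and its memory

**Setting.** The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[K]$. The model $f(\theta,x)$ is positively homogeneous of degree $D\ge1$ in $\theta\in\mathbb R^n$ and has a locally Lipschitz gradient. Put
$$f_i=y_if(\cdot,x_i),\qquad \ell_i=e^{-f_i},\qquad \mathcal L=\sum_i\ell_i,\qquad \mu=\min_i f_i .$$
The *linear model* has $D=1$, $n=d$ and $f_i(\theta)=\langle a_i,\theta\rangle$ with $a_i=y_ix_i$. Products, quotients and functions of vectors act coordinatewise. We write $\|\theta\|_{1,w}=\sum_jw_j|\theta_j|$.

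Training runs in epochs of $N$ steps. The batches $B_t$ of each epoch partition $[K]$ into nonempty sets and are otherwise arbitrary. Full-batch training is the case $N=1$.

**Definition 3.1** (HORST). Let $g_t=-\sum_{i\in B_t}\nabla\ell_i(\theta_t)$. Adam's bias-corrected moments and update are
$$\hat m_t=\frac{\sum_{s=0}^t\beta_1^{t-s}g_s}{\sum_{s=0}^t\beta_1^{t-s}},\qquad \hat v_t=\frac{\sum_{s=0}^t\beta_2^{t-s}g_s^2}{\sum_{s=0}^t\beta_2^{t-s}},\qquad u_t=\frac{\hat m_t}{\sqrt{\hat v_t}},$$
with $0/0=0$. HORST performs
$$\theta_{t+\frac12}=\theta_t+\eta u_t,\qquad \theta_{t+1}=\theta_{t+\frac12}\exp\!\big(\alpha\eta\,\mathrm{sign}(\theta_{t+\frac12})\,u_t\big).\tag{1}$$

This is Algorithm 2 of [9] with its two explicit regularizers set to zero. As in [2, 7, 8, 20], Adam has no stability constant.

**Assumption 3.2.** Fix the model, the data, $N$, $\alpha>0$, $\beta_1\in[0,1)$ and $\kappa>0$. Fix $\theta_0$ such that no coordinate of $\nabla\mathcal L(\theta_0)$ is zero.

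A claim holds *for small $\eta$* if there is $\eta_0>0$, depending only on these quantities, such that it holds for all $\eta\le\eta_0$, all $\beta_2\in[1-\kappa\eta,1)$ and all batch sequences.

For the linear model with no identically zero feature, almost every $\theta_0$ is admissible. Indeed, exponentials with distinct exponents are linearly independent, so each $\partial_j\mathcal L$ is a nonzero analytic function.

**Example 3.3** (No memory). Take the linear model with all $a_{ij}>0$ and $\theta_0=0$. If $u_t$ is replaced by $\mathrm{sign}(g_t)$, all coordinates of $\theta_t$ stay equal forever. With Adam's update, Corollary 4.3 gives a sparse limit for almost all such data.

**Rescaled moments.** Define
$$r_t^2=\eta\sum_{s=0}^t\beta_2^{-s},\qquad w_t^2=\eta\sum_{s=0}^t\beta_2^{-s}g_s^2,\qquad \delta=\tfrac12\log(1/\beta_2).\tag{2}$$
Then $u_t=r_t\hat m_t/w_t$, and every coordinate of $w_t$ is nondecreasing.

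## 4 Implicit bias characterization

**Theorem 4.1.** *Consider the linear model on linearly separable data. For small $\eta$, the vectors $w_t$ converge to some $w\in(0,\infty)^n$, and*
$$\theta_t/t\longrightarrow\delta\,\hat\theta,$$
*where $\hat\theta$ is a solution of*
$$\min\ \|\theta\|_{1,w}\qquad\text{such that}\qquad f_i(\theta)\ge1\quad\text{for all }i\in[K].\tag{3}$$

The proof is in Appendix B. Convergence holds even if (3) has many solutions. The parameters grow only linearly despite the exponential step, so the composition also inherits stability from Adam.

For networks we use the margin condition
$$\mu(\theta)\ge\gamma\,(1+\|\theta\|_1^D).\tag{$\mathrm M_\gamma$}$$
It is needed only until the loss reaches a fixed level.

**Theorem 4.2.** *For every $\gamma_0>0$ there is $\mathcal L_*>0$ such that the following holds for small $\eta$, with $\eta_0$ also depending on $\gamma_0$. Suppose that $(\mathrm M_{\gamma_0})$ holds at all iterates up to and including the first one with $\mathcal L\le\mathcal L_*$.*

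*Then $w_t\to w\in(0,\infty)^n$, $\mu(\theta_t)/t\to\delta$, and $\theta_t/\mu(\theta_t)^{1/D}$ is bounded. For each of its limit points $\hat\theta$ there are $\nu_i\ge0$, vanishing unless $f_i(\hat\theta)=1$, with*
$$\sum_i\nu_i\,\partial_jf_i(\hat\theta)=w_j\,\mathrm{sign}(\hat\theta_j)\qquad\text{whenever }\hat\theta_j\ne0.\tag{4}$$
*If the direction converges, then $\hat\theta$ is a KKT point of (3).*

The proof is also in Appendix B.

**Sparsity.** Suppose that $f(\theta,x)=\tilde f(Ux,\theta')$ with $\theta=(U,\theta')$ and $\tilde f\in C^1$. We call the rows of $U$ neurons. The linear model is a single neuron, and its limit satisfies (4) by linear programming duality.

**Corollary 4.3.** *For almost all inputs $x_1,\dots,x_K$, the following holds in Theorems 4.1 and 4.2. Every neuron that receives two non-collinear gradients during training has fewer than $K(K+1)/2$ nonzero weights in $\hat\theta$.*

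*In particular, consider the linear model with $K\ge2$ and any fixed $\theta_0$. For almost every separable dataset and small $\eta$,*
$$\|\hat\theta\|_0<K(K+1)/2 .$$

*Proof.* Put $m=K(K+1)/2$. We may assume $d\ge m$. Let $X_j=(x_{ij})_i\in\mathbb R^K$. For almost all inputs, any $m$ of the matrices $X_jX_j^\top$ form a basis of the symmetric matrices, because the relevant determinant is a nonzero polynomial. In particular, the $X_j$ span $\mathbb R^K$.

Fix a neuron and let $j$ index its weights. By the chain rule, $\partial_jf_i$ equals $x_{ij}$ times a factor that does not depend on $j$. Hence $g_{t,j}=\langle X_j,\varphi_t\rangle$, and the left side of (4) is $\langle X_j,\varphi\rangle$, for some $\varphi_t,\varphi\in\mathbb R^K$. By (2),
$$w_j^2=X_j^\top\Sigma X_j,\qquad \Sigma=\eta\sum_t\beta_2^{-t}\varphi_t\varphi_t^\top .$$
The series converges because the $X_j$ span. By hypothesis $\Sigma$ has rank at least two, so $\Sigma-\varphi\varphi^\top\neq0$. Squaring (4) shows that this matrix is orthogonal to $X_jX_j^\top$ for every $j$ in the support. The support therefore has fewer than $m$ elements.

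For the linear model, the fixed $\theta_0$ is admissible for almost all data, and $\varphi_{t,i}=y_i\ell_i(\theta_t)\mathbf 1[i\in B_t]$. If $N\ge2$, then $\varphi_0$ and $\varphi_1$ have disjoint nonempty supports. If $N=1$, they are collinear only if $\langle a_1-a_2,\theta_1-\theta_0\rangle=0$. Now $\theta_1-\theta_0=\eta(1+\alpha|\theta_0|)u_0+O(\eta^2)$ with $u_0\in\{\pm1\}^n$. For almost all data, $a_1-a_2$ is orthogonal to none of the $2^n$ possible leading terms. $\square$

## 5 Sparse learning and pruning

A sparse classifier need not use the right features. We now show that mini-batch noise keeps the weights $w_j$ comparable to the feature scales.

Consider the linear model on separable data with binary features of arbitrary scales, $|x_{ij}|=\omega_j>0$. Put
$$\mathrm{OPT}=\min\{\|\theta\|_{1,\omega}:\mu(\theta)\ge1\}.$$
This is the inverse $L_1$ margin of the standardized data. *Random reshuffling* means that each epoch uses an independent, uniformly random ordered partition into batches of size $b=K/N$.

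**Theorem 5.1.** *For small $\eta$, the limit $\hat\theta$ of Theorem 4.1 has the following properties.*

*(i) If $b=1$, then $\|\hat\theta\|_{1,\omega}=\mathrm{OPT}$ for every sample order.*

*(ii) Under random reshuffling with $N\ge2$, with probability $1-O(\sqrt\eta)$,*
$$\|\hat\theta\|_{1,\omega}\le\sqrt{2b}\,\mathrm{OPT}.$$

*(iii) There is an absolute constant $c_*>0$ such that, for every sufficiently large $b$, some dataset with $K=4b$ and all $\omega_j=1$ has the following property. Under random reshuffling with $\theta_0=0$, $\alpha=1$ and $\beta_2=1-\eta^2$, we have $\|\hat\theta\|_1\ge c_*\sqrt b\,\mathrm{OPT}$ with probability tending to one as $\eta\to0$.*

The proof is in Appendix C.

**Corollary 5.2.** *Let the data be i.i.d. from a distribution with $|x_j|=\omega_j$ and $y\langle\theta_\star,x\rangle\ge1$ almost surely, where $\|\theta_\star\|_{1,\omega}\le R$. Use random reshuffling with $N\ge2$, and fix $\zeta\in(0,1)$. For almost every $\theta_0$ and all sufficiently small $\eta$, with probability at least $1-2\zeta$,*
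$$\Pr_{(x,y)}\big[y\langle\hat\theta,x\rangle\le\tfrac12\big]\le\varepsilon:=\frac{\lceil64\,bR^2\log(8K)\rceil\log(2n+1)+\log(1/\zeta)+1}{K}.$$
*If moreover $x$ is uniform on $\{\pm1\}^n$, then keeping only the $k$ entries of $\hat\theta$ of largest magnitude gives test error at most $\varepsilon+2e^{-k/(16bR^2)}$.*

*Proof.* There are finitely many possible samples. So almost every $\theta_0$ is admissible for all of them, and the constants can be chosen uniformly. With probability at least $1-\zeta$, Theorem 5.1 gives $\|\hat\theta\|_{1,\omega}\le S:=\sqrt{2b}R$.

We use the sampling argument of [18]. Let $m=\lceil32S^2\log(8K)\rceil$. Consider the averages of $m$ vectors from $\{0\}\cup\{\pm S\mathbf e_j/\omega_j\}$, of which there are at most $(2n+1)^m$. By a union bound, with probability at least $1-\zeta$, each average with margin above $3/4$ on the whole sample has margin at most $3/4$ on a set of probability at most $\varepsilon-1/K$.

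Draw the $m$ vectors independently with mean $\hat\theta$. By Hoeffding's inequality, at any fixed $x$ the prediction of their average differs from $\langle\hat\theta,x\rangle$ by $1/4$ or more with probability at most $1/(4K)$. Hence some average deviates this much on no training point, and only on a set of probability at most $1/K$. This proves the first claim.

The pruned entries have magnitude at most $S/k$, so their squared Euclidean norm is at most $S^2/k$. By Hoeffding's inequality, they change the prediction by $1/2$ or more with probability at most $2e^{-k/(8S^2)}$. $\square$

For a majority vote of an odd number $s$ of features, $R=s$. Thus $\tilde O(bs^2\log n)$ samples give small constant error, whatever the feature scales. For uniform inputs, $O(bs^2)$ retained weights suffice.

**Remark 5.3** (Both operators are needed). Let $x$ be uniform on $\{\pm1\}^n$ and $y=x_1$. Adam alone, with $b=1$ and $\theta_0=0$, has a scalar preconditioner and stays in the span of the inputs. By exchangeability of the coordinates, its expected squared cosine with the target is at most $K/n$.

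The unweighted $L_1$ bias of the mirror map fails differently. Rescale the relevant feature until its magnitude is below the $L_1$ margin that the other features achieve on the sample. The minimum $L_1$ norm classifier then gives it weight zero. Corollary 5.2 is unaffected by this rescaling.

## 6 Conclusion and future work

Composing Adam with an exponential step does induce sparsity. The exponential step freezes the second moment, and the frozen moment defines the $L_1$ norm whose margin is maximized. On binary features, mini-batch noise keeps this norm within a factor $\sqrt{2b}$ of the standardized one.

The results concern limit directions, and our threshold $\eta_0$ is not quantitative. We do not treat weight decay or a positive stability constant. For networks, it remains to remove the finite-time margin condition and to cover non-smooth activations. It is also open whether a matrix optimizer with memory yields low rank by the same mechanism.

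## A Preliminaries

The positive constants $c$ and $C$, and those in $O(\cdot)$ and $\asymp$, depend only on the quantities in Assumption 3.2, and on $\gamma$ when $(\mathrm M_\gamma)$ is used. They do not depend on $\eta$, $\beta_2$, the batches or the time. Define
$$\Psi=8+\log\frac{\mathcal L(\theta_0)}{\mathcal L},\qquad G=\nabla\Psi=\sum_i\frac{\ell_i}{\mathcal L}\nabla f_i,\qquad \Lambda=\mathcal L\,\Psi^{1-1/D},$$
$$h=1+\alpha|\theta|,\qquad H=\|h\|_1,\qquad z=\mathrm{sign}(\theta)\log h .$$
A subscript $t$ denotes evaluation at $\theta_t$. We have $\Psi=\mu+O(1)$, and so $\Psi\le CH^D$.

The first lemma gives a lower bound on progress. In the linear case it needs no bound on $\|\theta\|$, which is what makes Theorem 4.1 unconditional.

**Lemma A.1.** *Let $\Psi(\theta)\ge4$. Suppose that the model is linear and the data are separable, or that $\theta$ satisfies $(\mathrm M_\gamma)$. Then*
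$$\max_i\|\nabla f_i\|\le C\Psi^{1-1/D},\qquad \sum_jh_jG_j^2\ge c\,\Psi^{2-1/D}.$$

*Proof.* **Linear case.** The first bound is trivial. The vector $G$ is a convex combination of the $a_i$, so separability gives $\|G\|_2\ge c$.

Suppose that $\mu=\mu(\theta)>0$, and let $\mathcal O$ be a closed orthant containing $\theta$. The polyhedron $\{\xi\in\mathcal O:\mu(\xi)\ge1\}$ is the sum of a polytope contained in it and its recession cone, which lies in $\mathcal O$. Decompose $\theta/\mu$ accordingly. As there are finitely many orthants, this gives $\xi$ with $\mu(\xi)\ge1$, $\|\xi\|_1\le C$ and $\mu|\xi_j|\le|\theta_j|$ for all $j$. Therefore
$$1\le\langle\xi,G\rangle^2\le\|\xi\|_1\sum_j|\xi_j|G_j^2\le\frac C\mu\sum_j|\theta_j|G_j^2 .$$
In all cases, $\sum_jh_jG_j^2\ge c(1+\max(\mu,0))\ge c\Psi$.

**Under $(\mathrm M_\gamma)$.** Here $\mu\asymp\Psi\asymp H^D$, and the first bound follows from homogeneity. Euler's identity gives $\langle\theta,G\rangle\ge D\mu$. By Cauchy–Schwarz, $\sum_j|\theta_j|G_j^2\ge D^2\mu^2/\|\theta\|_1$. $\square$

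**One step.** When $\eta u_t$ is small, expanding the exponential in (1) and using $dz/d\theta=\alpha/h$ gives, coordinatewise,
$$\theta_{t+1}-\theta_t=h_t\big(\eta u_t+O(\eta^2u_t^2)\big),\qquad z_{t+1}-z_t=\alpha\eta u_t+O(\eta^2u_t^2).\tag{5}$$
This remains valid when a coordinate changes sign, since $|\theta_{t+1/2}|=|\theta_t|+O(\eta|u_t|)$.

**Lemma A.2.** *Fix any sufficiently small constant $\tau_0>0$ and put $t_0=\lfloor\tau_0/\eta\rfloor$. For small $\eta$ and $t\le t_0$, we have $\|u_t\|\le C$, $H_t\le C$ and $7\le\Psi_t\le9$. Moreover $r_{t_0}\asymp1$, $w_{t_0,j}\asymp1$ for all $j$, and*
$$r_t^2-r_{t-1}^2\le C\eta\,r_t^2\qquad(t\ge t_0).\tag{6}$$

*Proof.* Choose a ball around $\theta_0$ on which $7\le\Psi\le9$. Take it so small that $|\sum_i\partial_j\ell_i(\theta^{(i)})|\ge c$ for all $j$ and all choices of points $\theta^{(i)}$ in the ball.

For $t<N$ we have $|\hat m_t|\le\max_{s\le t}|g_s|$ and $\hat v_t\ge\beta_2^N\max_{s\le t}g_s^2/N$. Hence $\|u_t\|\le C$.

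While the iterates stay in the ball, each complete epoch contributes at least $c^2/N$ to $\sum_sg_{s,j}^2$. For $t\le1/\eta$ we have $\beta_2^t\ge e^{-2\kappa}$. So for $N-1\le t\le1/\eta$ we get $\hat v_{t,j}\asymp1$, and again $\|u_t\|\le C$. By (5), the iterates stay in the ball until $t_0$ if $\tau_0$ is small. The bounds on $r_{t_0}$ and $w_{t_0}=r_{t_0}\sqrt{\hat v_{t_0}}$ follow.

Finally, $1-r_{t-1}^2/r_t^2=(1-\beta_2)/(1-\beta_2^{t+1})\le1-\beta_2+1/(t+1)$, which gives (6). $\square$

## B Main results

**Freezing of the second moment.** For $t\ge t_0$ define
$$W_t=\|w_t\|_2,\qquad \sigma_t=\frac{r_t\Lambda_t}{W_t},\qquad e_t=\eta\,\sigma_t\Psi_t^{-1/D}.$$
Here $\sigma_t$ measures the size of Adam's update, and $e_t$ will bound all error terms. By Lemma A.2 and monotonicity, $w_{t,j}\ge c$.

Call a time $t_1\ge t_0$ *$M$-regular* if, for all $t\in[t_0,t_1]$,
$$\Psi_t\ge5,\qquad W_t\le M,\qquad \sigma_t\Psi_t\le M,\qquad H_t^D\le M\Psi_t.\tag{7}$$
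For networks we also require $(\mathrm M_\gamma)$ on $[0,t_1]$. For large $M$, (7) holds at $t_0$. Constants that may depend on $M$ are written $O_M$. **All other constants are independent of $M$.**

**Lemma B.1.** *Let $t_1$ be $M$-regular and $\eta\le\eta_0(M)$. Then, for $t_0\le s\le t\le t_1$,*
$$\Psi_t\ge\Psi_s-1,\qquad \sigma_t\Psi_t\le C,\qquad W_t\le C,\qquad \sum_{k=t}^{t_1}e_k+\|w_{t_1}-w_t\|\le C\Psi_t^{-1/D}.$$
*From $t_1$ to $t_1+1$, each of $\Psi,W,\sigma,H$ changes by a factor $1+O_M(\eta)$.*

*Proof.* **Step 1: slow variation.** We show by induction that $\|\hat m_t\|\le C\Lambda_t$ and $\|u_t\|\le CM^2/\Psi_t$ for $t\le t_1$. Lemma A.2 covers $t\le t_0$.

Suppose that the claim holds for all $s<t$. Then (5) gives $\|\theta_{s+1}-\theta_s\|=O_M(\eta)H_s/\Psi_s$. On the ball of radius $CH_s$, homogeneity bounds $\nabla f_i$ by $CH_s^{D-1}$ and its Lipschitz constant by $CH_s^{D-2}$. By (7), along the segment from $\theta_s$ to $\theta_{s+1}$,
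$$f_i\text{ varies by }O_M(\eta),\qquad \nabla f_i\text{ varies by }O_M(\eta)\Psi_s^{-1/D}.\tag{8}$$
Thus $\Lambda_{t-k}\le e^{O_M(\eta k)}\Lambda_t$. Take $\eta$ so small that $\beta_1e^{O_M(\eta)}\le(1+\beta_1)/2$. Lemma A.1 gives $\|g_s\|\le C\Lambda_s$, and summing a geometric series gives $\|\hat m_t\|\le C\Lambda_t$. Hence
$$\|u_t\|\le Cr_t\Lambda_t=C\sigma_tW_t\le CM^2/\Psi_t,$$
which completes the induction.

By (6), we also have $w_{t+1}^2-w_t^2=(r_{t+1}^2-r_t^2)g_{t+1}^2=O_M(\eta)$. So on $[t_0,t_1+1]$ each of $\ell_i,\Lambda,\Psi,r,h_j,w_j,\sigma$ changes by a factor $1+O_M(\eta)$ per step. This proves the last claim of the lemma.

**Step 2: progress over a window.** Let $T=\lceil\eta^{-1/2}\rceil$ and $t_0\le t\le t_1-T$. The uncorrected momentum $m_s=(1-\beta_1^{s+1})\hat m_s$ satisfies
$$m_s-g_s=\frac{\beta_1}{1-\beta_1}(m_{s-1}-m_s).$$
This telescopes, and $\beta_1^{t_0}=O(\eta)$. So the sums of $\hat m_s$ and of $g_s$ over $t\le s<t+T$ differ by $O(\Lambda_t)$. Each sample occurs $T/N+O(1)$ times in this window. With (5) and Step 1, we obtain
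$$\theta_{t+T}-\theta_t=\frac{\eta T}{N}\,\frac{r_th_t}{w_t}\Big(\mathcal L_tG_t+O_M(\sqrt\eta)\Lambda_t\Big).\tag{9}$$
The path has length $O(\eta TH_tr_t\Lambda_t)$ in the window. By (8), $G$ varies along it by $O_M(\sqrt\eta)\Psi_t^{1-1/D}$. Therefore
$$\Psi_{t+T}-\Psi_t=\frac{\eta T}{N}r_t\mathcal L_t\Big(\sum_j\frac{h_{t,j}G_{t,j}^2}{w_{t,j}}+O_M(\sqrt\eta)H_t\Psi_t^{2-2/D}\Big).$$
By Lemma A.1, the sum is at least $c\Psi_t^{2-1/D}/W_t$. By (7), the error is at most half of this when $\eta\le\eta_0(M)$. Hence
$$\Psi_{t+T}-\Psi_t\ge c\,\eta T\,\sigma_t\Psi_t.\tag{10}$$
Within a window $\Psi$ varies by $O_M(\sqrt\eta)$. This proves $\Psi_t\ge\Psi_s-1$.

**Step 3: the update size regulates itself.** Up to an additive constant,
$$\log(\sigma\Psi)=\log r-\log W-\Psi+(2-1/D)\log\Psi .$$
For $\Psi\ge5$, the derivative of the last two terms in $\Psi$ is at most $-3/5$. Since $W$ is nondecreasing, (6) and (10) show that $\log(\sigma\Psi)$ increases over a window by at most $\eta T(C-c\,\sigma_t\Psi_t)$. So $\sigma\Psi\le C$ at the times $t_0+kT$, and by Step 1 at all times up to $t_1$. In particular, $\eta\sigma_t^2\le Ce_t$.

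**Step 4: summability.** By (10), the sum of $e_k$ over a window starting at $t$ is at most
$$2\eta T\sigma_t\Psi_t^{-1/D}\le C\,\frac{\Psi_{t+T}-\Psi_t}{\Psi_t^{1+1/D}}\le C\big(\Psi_t^{-1/D}-\Psi_{t+T}^{-1/D}\big).$$
These bounds telescope. A final incomplete window contributes at most $C\eta T\Psi_t^{-1/D}$. Thus $\sum_{k=t}^{t_1}e_k\le C\Psi_t^{-1/D}$.

By (6), $1-W_{t-1}^2/W_t^2\le C\eta\sigma_t^2\le Ce_t$. Summing logarithms gives $W_t\le C$. Then $w_t^2-w_{t-1}^2\le Ce_t$, and the bound on $w_{t_1}-w_t$ follows from $w_{t,j}\ge c$. $\square$

**Reduction to mirror ascent.** The relative error in (9) does not vanish with time, so (9) cannot identify the limit. The next lemma has summable errors. It says that each single step, including its momentum and batch noise, follows an approximate supergradient of the margin. Write $\Delta z_t=z_{t+1}-z_t$ and $|\pi|=\sum_i\pi_i$.

**Lemma B.2.** *In the setting of Lemma B.1, put $w=w_{t_1}$. For $t_0\le t\le t_1$ we have $\|\Delta z_t\|\le C\eta\sigma_t$, and there is $\pi_t\in\mathbb R^K_{\ge0}$ with $|\pi_t|\le C\eta r_t\mathcal L_t$ such that*
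$$w\,\Delta z_t=\sum_i\pi_{t,i}\nabla f_i(\theta_t)+O(e_t),\tag{11}$$
$$0\le\sum_i\pi_{t,i}\big(f_i(\theta_t)-\mu_t\big)\le C\eta r_t\mathcal L_t.\tag{12}$$
*If every time is $M$-regular, the same holds for all $t\ge t_0$ with $w=\lim w_t$, and $\mu_t/t\to\delta$.*

*Proof.* The bound on $\Delta z_t$ follows from (5) and $\|u_t\|\le C\sigma_tW_t$. Put
$$\pi_{t,i}=\alpha\eta r_t\,\frac{\sum_{s\le t}\beta_1^{t-s}\,\ell_i(\theta_s)\mathbf 1[i\in B_s]}{\sum_{s\le t}\beta_1^{t-s}} .$$
By (8), $\pi_{t,i}\le C\eta r_t\ell_i(\theta_t)$. Since $\ell_i(f_i-\mu)\le e^{-\mu}\le\mathcal L$, this gives (12).

In $\alpha\eta r_t\hat m_t$, replace each $\nabla f_i(\theta_{t-k})$ by $\nabla f_i(\theta_t)$. The result is $\sum_i\pi_{t,i}\nabla f_i(\theta_t)$. By (8) and $r_t\mathcal L_t\le C\sigma_t$, the error is at most
$$\eta r_t\mathcal L_t\,O_M(\eta)\,\Psi_t^{-1/D}\sum_kk\beta_1^ke^{O_M(\eta k)}=O(e_t).$$
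Now (11) follows from (5) and $w/w_t=1+O(\Psi_t^{-1/D})$.

Suppose that every time is regular. Then $w_t$ is monotone and bounded, and we may let $t_1\to\infty$. From $r_t\mathcal L_t\le C$ we get $\Psi_t\ge\log r_t-C$, and $(\log r_t)/t\to\delta$. Conversely,
$$\Psi_{t+1}-\Psi_t\le O_M(\eta)\,\sigma_t\Psi_t\le O_M(\eta)\,r_te^{-\Psi_t}\Psi_t^2 .$$
These increments are bounded. For any $\delta'>\delta$, they tend to zero along the times at which $\Psi_t\ge\delta't$. Hence $\limsup\Psi_t/t\le\delta$. $\square$

**Normalized iterates.** With $w$ as in Lemma B.2, define
$$Q_t=\sum_jw_j(e^{z_{t,j}}+e^{-z_{t,j}}),\qquad P_t(j,\pm)=\frac{w_je^{\pm z_{t,j}}}{Q_t},\qquad \bar\theta_t=\frac{e^{z_t}-e^{-z_t}}{Q_t}.$$
Thus $P_t$ is a probability vector. Since $0\le e^{\pm z}-\alpha\max(\pm\theta,0)\le1$, we have
$$0\le Q_t-\alpha\|\theta_t\|_{1,w}\le C,\qquad \bar\theta_t=\alpha\theta_t/Q_t+O(1/Q_t).$$
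Also $Q_t\asymp H_t\ge c\Psi_t^{1/D}$, so $\eta\sigma_t/Q_t=O(e_t)$. As a function of $z$, $\log Q$ has bounded Hessian. Therefore
$$\log Q_{t+1}-\log Q_t=\langle\bar\theta_t,w\,\Delta z_t\rangle+O(e_t).\tag{13}$$

### Proof of Theorem 4.1

**A potential.** Let $t_1$ be $M$-regular and $w=w_{t_1}$. Put
$$\gamma_w=\max_{\|\theta\|_{1,w}=1}\mu(\theta)\asymp1,\qquad \gamma_t=\alpha\mu_t/Q_t\le\gamma_w .$$
Inserting (11) and (12) into (13) gives
$$\log Q_{t+1}-\log Q_t=|\pi_t|\gamma_t+O(e_t).\tag{14}$$
For any $\bar\theta$ attaining $\gamma_w$, let $E_t(\bar\theta)=\log Q_t-\langle\bar\theta,wz_t\rangle$. Since $\langle a_i,\bar\theta\rangle\ge\gamma_w$ for all $i$, (11) and (14) give
$$E_{t+1}(\bar\theta)-E_t(\bar\theta)\le-|\pi_t|(\gamma_w-\gamma_t)+Ce_t.\tag{15}$$
We have $E_{t_0}\le C$. We also have $E_t\ge\log Q_t-\|z_t\|_\infty\ge\log\min_jw_j$. Summing (15) yields
$$\sum_{t_0\le t<t_1}|\pi_t|(\gamma_w-\gamma_t)\le C.\tag{16}$$

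**Every time is regular.** Let $t'$ be the last time in $[t_0,t_1]$ with $\gamma_{t'}>\gamma_w/2$, or $t'=t_0$ if there is none. In both cases $Q_{t'}\le C\Psi_{t'}$. For $t'<t\le t_1$ we have $\gamma_t\le\gamma_w-\gamma_t$. So (14) and (16) give $Q_{t_1}\le CQ_{t'}$. As $\Psi_{t'}\le\Psi_{t_1}+1$, we conclude that $H_{t_1}\le C\Psi_{t_1}$.

Together with Lemma B.1, this shows that (7) holds at $t_1$ with $6$ in place of $5$, and with a constant $C$ in place of $M$. This constant does not depend on $M$. Fix $M\ge2C$ large enough that $t_0$ is regular. By the last claim of Lemma B.1, $t_1+1$ is then $M$-regular for small $\eta$. By induction, every time is regular.

**Convergence.** Now take $w=\lim w_t$. Since $Q_t\to\infty$, (14) forces $\sum_t|\pi_t|=\infty$. By (16), there is a subsequence along which $\gamma_t\to\gamma_w$ and $\bar\theta_t$ converges to some $\bar\theta$. Then $\|\bar\theta\|_{1,w}=1$ and $\mu(\bar\theta)=\gamma_w$.

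Let $P(j,\pm)=w_j\max(\pm\bar\theta_j,0)$. The relative entropy $\mathrm{KL}(P\|P_t)$ differs from $E_t(\bar\theta)$ by a constant. It converges, by (15) and the summability of $e_t$. Along the subsequence $P_t\to P$, so its limit is zero. Hence $P_t\to P$ and $\bar\theta_t\to\bar\theta$ along the whole sequence.

The vector $\hat\theta=\bar\theta/\gamma_w$ solves (3), and $\theta_t/\mu_t\to\hat\theta$. Finally, $\mu_t/t\to\delta$ by Lemma B.2. $\square$

### Proof of Theorem 4.2

Under $(\mathrm M_\gamma)$ the bound $H^D\le C\Psi$ is automatic. By Lemma B.1 and the same induction as above, $t_1$ is therefore regular whenever $(\mathrm M_\gamma)$ holds on $[0,t_1]$. We first work on such an interval, with $w=w_{t_1}$.

**Ascent on the sphere.** Let $\xi_t=\sqrt{P_t}$, a unit vector in $\mathbb R^{2n}$. Define
$$\Theta(\xi)_j=\frac{\xi_{j,+}^2-\xi_{j,-}^2}{w_j\|\xi\|_2^2},\qquad F_i=f_i\circ\Theta,\qquad F=\min_iF_i .$$
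Then $\Theta(\xi_t)=\bar\theta_t$. On the unit sphere, $\nabla F_i$ is tangent and
$$\frac{\partial F_i}{\partial\xi_{j,\pm}}=2\xi_{j,\pm}\Big(\pm\frac{\partial_jf_i(\Theta)}{w_j}-\langle\Theta,\nabla f_i(\Theta)\rangle\Big).\tag{17}$$
Put $\bar\pi_t=(Q_t/\alpha)^{D-1}\pi_t$, so that $|\bar\pi_t|\le C\eta\sigma_t$. By homogeneity, (11) reads $w\Delta z_t=\sum_i\bar\pi_{t,i}\nabla f_i(\bar\theta_t)+O(e_t)$. Using (12), (13) and (17), we obtain
$$\xi_{t+1}-\xi_t=\tfrac14\sum_i\bar\pi_{t,i}\nabla F_i(\xi_t)+O(e_t),\qquad \sum_i\bar\pi_{t,i}(F_i-F)(\xi_t)=O(e_t).$$

For large $\Gamma$, all unit vectors $\xi,\xi'$ satisfy
$$F_i(\xi')\le F_i(\xi)+\langle\nabla F_i(\xi),\xi'-\xi\rangle+\Gamma\|\xi'-\xi\|_2^2 .$$
Define the envelope
$$\bar F(\xi)=\max_{\|\xi'\|_2=1}\big(F(\xi')-\Gamma\|\xi'-\xi\|_2^2\big).$$
Since $F$ is Lipschitz on the sphere, $0\le\bar F-F\le C/\Gamma$. A maximizer $\xi'$ for $\xi_t$ satisfies $\langle\nabla F_i(\xi_t),\xi'-\xi_t\rangle\ge\bar F(\xi_t)-F_i(\xi_t)$. Using the same $\xi'$ as a candidate for $\xi_{t+1}$ gives
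$$\bar F(\xi_{t+1})\ge\bar F(\xi_t)+\tfrac\Gamma2|\bar\pi_t|\,(\bar F-F)(\xi_t)-C\Gamma e_t.\tag{18}$$

**The margin condition persists.** Let $t_*$ be the first time with $\mathcal L\le\mathcal L_*$. It is finite by Lemma B.2, and it exceeds $t_0$ if $\mathcal L_*$ is small. Lemma B.1 with $\gamma=\gamma_0$ gives $w_{t_*}\in[1/C_0,C_0]^n$, where $C_0$ does not depend on $\mathcal L_*$.

Uniformly over weights $w\in[1/C_0,2C_0]^n$,
$$F(\xi_t)=\mu_t/\|\theta_t\|_{1,w}^D+O(1/\|\theta_t\|_1).$$
So there are $c_0>0$ and $\gamma_1\in(0,\gamma_0/2]$, independent of $\mathcal L_*$, with two properties for all such $w$ and all small $\mathcal L_*$:

- $F(\xi_{t_*})\ge c_0$.
- If $F(\xi_t)\ge c_0/2$ and $\Psi_t\ge\Psi_{t_*}-1$, then $\theta_t$ satisfies $(\mathrm M_{2\gamma_1})$.

Fix $\Gamma$ such that $\bar F-F\le c_0/4$ for all these weights.

Suppose that $(\mathrm M_{\gamma_1})$ holds on $[0,t_1]$ for some $t_1\ge t_*$. By Lemma B.1 with $\gamma=\gamma_1$, both $\|w_{t_1}-w_{t_*}\|$ and $\sum_{t=t_*}^{t_1}e_t$ are at most $C\Psi_{t_*}^{-1/D}$. If $\mathcal L_*$ is small, then $w_{t_1}\in[1/C_0,2C_0]^n$, and (18) gives
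$$F(\xi_{t_1})\ge\bar F(\xi_{t_1})-c_0/4\ge\bar F(\xi_{t_*})-c_0/2\ge c_0/2 .$$
Thus $(\mathrm M_{2\gamma_1})$ holds at $t_1$. By slow variation, $(\mathrm M_{\gamma_1})$ holds at $t_1+1$, and so it holds forever. Consequently $\theta_t/\mu_t^{1/D}$ is bounded, $w_t$ converges, and $\mu_t/t\to\delta$.

**Limit points.** Take $w=\lim w_t$ and put $\psi_t=(\bar F-F)(\xi_t)\ge0$. By (18), $\sum_t|\bar\pi_t|\psi_t<\infty$. By (13) and $Q_t\to\infty$, we have $\sum_t|\bar\pi_t|=\infty$. Hence $\liminf\psi_t=0$.

Moreover $|\psi_{t+1}-\psi_t|\le C(|\bar\pi_t|+e_t)\to0$. Each sufficiently late passage of $\psi_t$ from below $\varepsilon$ to above $2\varepsilon$ therefore adds at least $c\varepsilon^2$ to $\sum_t|\bar\pi_t|\psi_t$. There are only finitely many such passages, so $\psi_t\to0$.

Given a limit point $\hat\theta$, pass to a subsequence with $\xi_t\to\xi$. Then $\Theta(\xi)$ is a positive multiple of $\hat\theta$, and $\bar F(\xi)=F(\xi)$. So $\xi$ maximizes $F(\cdot)-\Gamma\|\cdot-\xi\|_2^2$ on the sphere. Hence a convex combination of the $\nabla F_i(\xi)$ with $F_i(\xi)=F(\xi)$ vanishes. For these $i$, Euler's identity gives $\langle\Theta,\nabla f_i(\Theta)\rangle=DF(\xi)>0$. If $\hat\theta_j\ne0$, then $\xi_{j,\mathrm{sign}\hat\theta_j}\neq0$. So (17) gives (4) after the coefficients are rescaled.

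**Convergent direction.** Suppose that $\theta_t/R_t\to\hat\theta$, where $R_t=\mu_t^{1/D}$. Put $\Pi_t=\sum_{t_0\le s<t}R_s^{D-1}\pi_s$. Summing (11) gives
$$wz_t=\sum_i\Pi_{t,i}\nabla f_i(\hat\theta)+o(|\Pi_t|)+O(1).$$
By (12), $\Pi_{t,i}$ stays bounded when $f_i(\hat\theta)>1$. On the support of $\hat\theta$ we have $z_{t,j}/\log R_t\to\mathrm{sign}(\hat\theta_j)$. Elsewhere, $\limsup|z_{t,j}|/\log R_t\le1$.

Pairing the display with $\hat\theta$ and using Euler's identity shows that $\Pi_t/\log R_t$ is bounded. Any limit point $\nu$ of this sequence satisfies (4), and $|\sum_i\nu_i\partial_jf_i(\hat\theta)|\le w_j$ for all $j$. These are the KKT conditions of (3). $\square$

## C Batch size and the $L_1$ margin

### Proof of Theorem 5.1(i) and (ii)

If $b=1$, then $g_{t,j}^2/\omega_j^2$ does not depend on $j$. So $w$ is a multiple of $\omega$, which proves (i).

Under reshuffling, two distinct samples share a batch with probability $\rho=(b-1)/(K-1)<1/2$. For fixed $\theta$, summing over the batches of one epoch gives
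$$q_j(\theta):=\mathbb E\sum_B\Big(\sum_{i\in B}\ell_ia_{ij}\Big)^2=(1-\rho)\,\omega_j^2\sum_i\ell_i^2+\rho\,\mathcal L^2G_j^2 .$$

Put $d_k=\eta\beta_2^{-kN}\mathcal L_{kN}^2$. Lemma A.2, (6) and Lemma B.1 give $d_k\le C\eta$ and $\sum_kd_k\le C$ on every run. By (8), epoch $k$ adds
$$\eta\beta_2^{-kN}\sum_B\Big(\sum_{i\in B}\ell_i(\theta_{kN})a_{ij}\Big)^2+O(\eta d_k)$$
to $w_j^2$. Subtracting from the main terms their conditional means leaves a martingale with increments $O(d_k)$. Its total variance is $O(\eta)$. By Doob's inequality, with probability $1-O(\sqrt\eta)$,
$$\Big|w_{mN-1,j}^2-\eta\sum_{k<m}\beta_2^{-kN}q_j(\theta_{kN})\Big|\le2\eta^{1/4}\qquad\text{for all }m\ge1\text{ and all }j.\tag{19}$$

Let $V=\eta\sum_k\beta_2^{-kN}\sum_i\ell_i(\theta_{kN})^2$. By Lemma A.2, $V\ge c$. Cauchy–Schwarz gives $\mathcal L^2G_j^2\le K\omega_j^2\sum_i\ell_i^2$, and $1-\rho+\rho K=b$. Hence
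$$(1-\rho)V-O(\eta^{1/4})\le w_j^2/\omega_j^2\le bV+O(\eta^{1/4}).$$
Since $1-\rho>1/2$, for small $\eta$ the ratios $w_j/\omega_j$ differ from one another by a factor of at most $\sqrt{2b}$. As $\hat\theta$ solves (3), this proves (ii). $\square$

### Proof of Theorem 5.1(iii)

**The data.** Index the samples by $(k,i)\in\{0,1,2,3\}\times\mathbb Z_b$, and let all labels be $+1$. There are two kinds of features.

- *Strong* feature $j\in\{1,2,3\}$ equals $-1$ if $k=j$, and $+1$ otherwise.
- *Weak* feature $j\in\mathbb Z_b$ equals $\chi(i+j)$. Here $\chi:\mathbb Z_b\to\{\pm1\}$ has mean $\epsilon>0$, chosen below, with $b\epsilon^2\ge1$.

The sum of the strong features has margin one, so $\mathrm{OPT}\le3$. The initialization $\theta_0=0$ is admissible. For $b\ge2$ we have $\rho\ge1/7$.

**The limit $\eta\to0$.** Consider runs that satisfy (19). The linearly interpolated paths $\tau\mapsto\theta_{\tau/\eta}$ are uniformly Lipschitz, because $\|\theta_{t+1}-\theta_t\|\le C\eta H_t/\Psi_t\le C\eta$. Since $\beta_2=1-\eta^2$, we have $r_{\lfloor\tau/\eta\rfloor}^2\to\tau$. The constant $\tau_0$ can be taken arbitrarily small. So by (9) and (19), every locally uniform subsequential limit solves
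$$\dot\theta=\tfrac12\,h\,\mathcal LG\,\Big(\frac1\tau\int_0^\tau q(\theta(s))\,ds\Big)^{-1/2},\qquad\theta(0)=0 .$$
As $q>0$, the right side is a locally Lipschitz function of the past path in the supremum norm. By Gronwall's lemma the solution is unique.

Lemma B.1 and the bound $\Psi_t\ge\log r_t-C$ make $w-w_{\lfloor\tau/\eta\rfloor}$ small for large $\tau$, uniformly in $\eta$. Hence $w^2\to\frac14\int_0^\infty q$ as $\eta\to0$.

**The limiting weights.** By uniqueness and symmetry, the strong coordinates of the solution share a value $\theta_{\rm s}$, and the weak coordinates share a value $\theta_{\rm w}$. The samples with $k=0$ carry a fraction $p=1/(1+3e^{2\theta_{\rm s}})$ of the loss. Direct calculation gives
$$G_{\rm s}=\frac{1+2p}{3},\qquad G_{\rm w}=\epsilon,\qquad \rho\,G_j^2\le\frac{q_j}{\mathcal L^2}\le\rho\,G_j^2+\frac1b .\tag{20}$$

From here on, all constants are absolute. Both coordinates increase and $\mathcal L$ decreases. By (20),
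$$\dot\theta_j\asymp(1+\theta_j)\,\mathcal L\,\Big(\frac1\tau\int_0^\tau\mathcal L^2\Big)^{-1/2}.$$
Let $\Phi=\log(\mathcal L(0)/\mathcal L)$. The factor multiplying $1+\theta_j$ lies in $[e^{-\Phi},1]$, and
$$\dot\Phi=3G_{\rm s}\dot\theta_{\rm s}+b\epsilon\,\dot\theta_{\rm w}.$$
Thus $\dot\Phi\ge c\,b\epsilon\,e^{-\Phi}$, which gives $\int_0^\infty e^{-2\Phi}\le C/(b\epsilon)$.

While $\Phi\le1$, both coordinates are at most $1$. So $\dot\Phi\le Cb\epsilon$ and $p\ge1/(1+3e^2)$. This period lasts at least $c/(b\epsilon)$, so it carries a constant fraction of $\int_0^\infty\mathcal L^2$. Therefore
$$9\int_0^\infty G_{\rm s}^2\mathcal L^2\ge(1+c_1)\int_0^\infty\mathcal L^2$$
for an absolute constant $c_1>0$. By (20), the limiting weights satisfy
$$\frac{(3w_{\rm s})^2}{(w_{\rm w}/\epsilon)^2}\ge\frac{1+c_1}{1+7/(b\epsilon^2)} .$$
Choose the smallest attainable mean $\epsilon>0$ with $b\epsilon^2>\max(1,7/c_1)$. Attainable means are $2/b$ apart. So for large $b$ this choice exists and $\epsilon=O(b^{-1/2})$. It gives $3w_{\rm s}>w_{\rm w}/\epsilon$.

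**The selected classifier.** Averaging the constraints of (3) over the samples with $k\neq0$ gives
$$\tfrac13\sum_{\rm strong}\theta_j+\epsilon\sum_{\rm weak}\theta_j\ge1 .$$
For the limiting weights, every feasible $\theta$ therefore satisfies
$$\|\theta\|_{1,w}\ge\frac{w_{\rm w}}{\epsilon}+\Big(w_{\rm s}-\frac{w_{\rm w}}{3\epsilon}\Big)\sum_{\rm strong}|\theta_j| .$$
Putting $1/(b\epsilon)$ on every weak feature is feasible and costs $w_{\rm w}/\epsilon$. So every minimizer vanishes on the strong features and has $L_1$ norm $1/\epsilon$.

As $\eta\to0$, the solutions $\hat\theta$ stay bounded and accumulate only at such minimizers. For small $\eta$, on the event (19), we conclude that
$$\|\hat\theta\|_1\ge\frac1{2\epsilon}\ge c_*\sqrt b\,\mathrm{OPT}.\qquad\square$$
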